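# Sharp bounds on the number of straight steps in a kernel neighborhood for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kheirfam's full-Newton step infeasible interior-point method for the monotone linear complementarity problem uses the kernel function $\frac12(t-1)^2$. Its stated iteration bound is $128nL$, where $L$ is the logarithm of the required reduction of gap and residual. We determine how far the coefficient of $L$ can be lowered by arbitrary straight steps that stay in the infeasible neighborhood of radius $\tau$ defined by this kernel, $0<2\tau^2<n$.

For a strictly feasible problem with a unique solution and $d$ degenerate indices, the least number of steps is $(c_d+o(1))L$ as $L\to\infty$. The constant $c_d$ is explicit, and it is positive exactly when $2\tau^2<\min\{d,n-d\}$. The worst-case coefficient over all strictly feasible problems is $c_{\lfloor n/2\rfloor}$. If $2\tau^2>\lfloor n/2\rfloor$, the number of steps is bounded independently of the data and the accuracy. The upper bounds assert that suitable steps exist; they do not give an efficient way to compute them.

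## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric, and let $q\in\mathbb R^n$. The monotone linear complementarity problem (LCP) asks for a solution of

$$(P)\qquad s=Mx+q,\qquad x,s\ge0,\qquad xs=0 .$$

It contains linear optimization (LO) and convex quadratic optimization. We refer to [5] for its theory and to [8] for interior-point methods (IPMs).

Roos [14] introduced an infeasible IPM (IIPM) for LO that takes only full Newton steps, and Mansouri et al. [12] carried it over to (P). Kheirfam [7] derived the feasibility step from the kernel function $\phi(t)=\frac12(t-1)^2$, proposed the associated proximity $\sigma$, and stated the iteration bound

$$128\,nL,\qquad L=\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}{\epsilon}.\tag{1}$$

The order $nL$ is still the one reported for such methods [10]. A conjecture that would have lowered it was refuted by Gu and Roos [6].

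Limits that hold for all search directions are known mainly for LO. Allamigeon et al. [1,3] constructed problems that need exponentially many straight steps. In the other direction, $2^n\mathrm{poly}(n)$ steps suffice for LO, whatever the accuracy [2]. These works use neighborhoods that keep every variable comparable to its central value. Since $\phi$ has no barrier term, its larger neighborhoods lack this property.

Problem (P) also differs from LO in that it may have *degenerate* indices, for which $x_i=s_i=0$ in every solution. Monteiro and Wright [13] showed that these prevent superlinear convergence of methods that behave like Newton's method. Superlinear convergence can be recovered along curved arcs [16].

We ask what the best straight steps can achieve while $\sigma\le\tau$. Put

$$m=n-2\tau^2,\qquad 
c_d=\begin{cases}\left(4\log\dfrac{1+\chi}{1-\chi}\right)^{-1},\quad \chi=\left(\dfrac{m(n-m)}{d(n-d)}\right)^{1/4},& m>\max\{d,n-d\},\\[3mm] 0,&\text{otherwise.}\end{cases}\tag{2}$$

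Let $T$ be the least number of steps in the model of Section 2. Under the assumptions of [7], and for $0<m<n$, we prove the following.

- If the solution is unique and $d$ indices are degenerate, then $T/L\to c_d$ as $\epsilon\to0$.
- With an additive term independent of the data, the coefficient $128n$ in (1) can be replaced by any number above $c_{\lfloor n/2\rfloor}$, and by none below it.
- If $m<\lceil n/2\rceil$, the factor $L$ disappears. For integer $m$ in this range, the worst case of $T$ lies between $2^{m-1}$ and $O(2^mm^2\log n)$.

For fixed $\tau$ and large $n$ we have $c_{\lfloor n/2\rfloor}\sim\frac18(n/8\tau^2)^{1/4}$. The exponent $1/4$ is familiar from curvature estimates for LO [15].

The data-independent bounds rest on a splitting of the central path, obtained by eliminating one complementary pair at a time. Nearly constant coordinates and lifting estimates, which we use there, are central ideas of [2,17]. Our last example adapts the doubling idea of [1,3].

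Section 2 describes the class of methods, and Section 3 collects the tools. Section 4 proves the lower and upper bounds. Section 5 lists what remains open.

## 2. The statement of the model

Let $n\ge2$. As in [7], we assume that (P) has a strictly feasible point and a solution $(x^*,s^*)$ with

$$\|x^*\|_\infty\le\rho_p,\qquad\max\{\|s^*\|_\infty,\rho_p\|Me\|_\infty,\|q\|_\infty\}\le\rho_d .$$

We set $x^0=\rho_pe$, $s^0=\rho_de$, $\mu^0=\rho_p\rho_d$ and $r^0=s^0-Mx^0-q$. Thus $\|r^0\|_\infty\le3\rho_d$. The proximity induced by $\phi$ is

$$\sigma(x,s;\mu)=\frac1{\sqrt2}\|e-v\|,\qquad v=\sqrt{\frac{xs}\mu}.$$

Fix $\tau>0$ with $2\tau^2<n$. The neighborhood $\mathcal N(\tau)$ consists of all $(x,s)\ge0$ for which there are $\mu>0$ and $\nu$ with

$$s-Mx-q=\nu r^0,\qquad0\le\nu\le\mu/\mu^0,\qquad\sigma(x,s;\mu)\le\tau .$$

The last condition is equivalent to $\sum_i(2v_i-v_i^2)\ge m$. Since $\sum_iv_i\le\sqrt n\|v\|$, it implies

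$$\frac{m^2}{4n}\,\mu\le x^Ts\le4n\mu.\tag{3}$$

```
Algorithm 1: Generic straight-step IIPM
Input: accuracy ε > 0; threshold τ.
begin
   (x,s) := (x⁰,s⁰);
   while max{xᵀs, ‖s − Mx − q‖} > ε do
      choose any (Δx,Δs) with (x,s) + t(Δx,Δs) ∈ N(τ) for all t ∈ [0,1];
      (x,s) := (x,s) + (Δx,Δs);
end
```

We write $T$ for the least number of steps over all runs of Algorithm 1, and we assume $L\ge0$.

The method of [7] fits this model. Along its feasibility step,

$$xs/\mu=(1-t)v^2+t(1-t)v+t^2v_+^2,$$

where $v$ and $v_+$ are the scaled vectors at the two ends. Along a centering step the same holds with $e$ in place of the middle $v$. The function $w\mapsto\|e-\sqrt w\|^2$ is convex, and $\|e-\sqrt v\|\le\|e-v\|$. Hence $\sigma$ never exceeds the larger of its values at the ends of a step.

## 3. Technical results

The first lemma compares linear and quadratic behavior along a segment.

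**Lemma 1.** *Let $h\ge0$ and $\omega=\exp(-h/2)$. For $0\le t\le1$, the function*
$$\frac{\sqrt{t+(1-t)\omega^2}}{t+(1-t)\omega}$$
*has minimum $1$ and maximum $\cosh(h/4)$.*

*Consequently, suppose that on a segment $U>0$ is convex, $V$ is affine, and $\lambda_1U\le\sqrt V\le\lambda_2U$ with $\lambda_1>0$. If the values of $\log U^2$ at the ends differ by $h$, then $\cosh(h/4)\le\lambda_2/\lambda_1$.*

*Proof.* With $y=t+(1-t)\omega$, the square of the function is $(1+\omega)/y-\omega/y^2$. This is concave in $1/y$ and equals $1$ at both ends. Its maximum, at $y=2\omega/(1+\omega)$, is $(1+\omega)^2/(4\omega)=\cosh^2(h/4)$.

For the second claim, scale so that $U$ has end values $1$ and $\omega$. Then
$$\lambda_1^2\big(t+(1-t)\omega^2\big)\le V\le\lambda_2^2\big(t+(1-t)\omega\big)^2,$$
and the first claim applies. ∎

For $J\subset\{1,\dots,n\}$, put $g_J=\sum_{i\in J}x_is_i$ and $g_{J^c}=x^Ts-g_J$.

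**Lemma 2.** *Let $0<d=|J|<n$ and $\lambda=\sqrt{g_{J^c}/g_J}$. There are $0\le\lambda_-<\lambda_+\le\infty$ with the following properties.*

*(a) The ratio $\lambda_+/\lambda_-$ is $\cosh(1/(4c_d))$ if $c_d>0$, and is infinite otherwise.*

*(b) Every point of $\mathcal N(\tau)$ has $\lambda_-\le\lambda\le\lambda_+$.*

*(c) If $xs$ is constant on $J$ and on $J^c$, and $\lambda_-<\lambda<\lambda_+$, then $\sigma(x,s;\mu)<\tau$ for some $\mu$.*

*Proof.* Define acute angles by $\cos^2\alpha=d/n$ and $\cos^2\beta=m/n$. The triangle inequality gives
$$2\sigma^2\ge(\sqrt d-\|v_J\|)^2+(\sqrt{n-d}-\|v_{J^c}\|)^2,$$
with equality if $v$ is constant on both blocks. As $\mu$ varies, $(\|v_J\|,\|v_{J^c}\|)$ runs through the ray of slope $\lambda$. So the minimum of the right-hand side is $n\sin^2(\arctan\lambda-\alpha)$.

Since $2\tau^2=n\sin^2\beta$, parts (b) and (c) hold with $\lambda_\pm=\tan(\alpha\pm\beta)$, where the angles are truncated to $[0,\pi/2]$. Both $\lambda_\pm$ are positive and finite exactly when $m>\max\{d,n-d\}$. In that case
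$$\frac{\lambda_+}{\lambda_-}=\frac{\sin2\alpha+\sin2\beta}{\sin2\alpha-\sin2\beta}=\frac{1+\chi^2}{1-\chi^2}=\cosh\log\frac{1+\chi}{1-\chi}.\qquad∎$$

The solution set of (P) is convex. Let $(\bar x,\bar s)$ lie in its relative interior. For a nondegenerate index $i$, exactly one of $\bar x_i,\bar s_i$ is zero, and we call the corresponding coordinate *vanishing*. The next estimates are of a standard type; compare [13].

**Lemma 3.** *Fix (P). Let $(x,s)\ge0$ have residual $\nu r^0$, where $\nu=O(\mu)$ and $x^Ts=O(\mu)$ as $\mu\to0$. Then $(x,s)$ is bounded, its vanishing coordinates are $O(\mu)$, and its distance to the solution set is $O(\sqrt\mu)$.*

*Proof.* For a strictly feasible $(\hat x,\hat s)$, monotonicity gives
$$x^T(\hat s+\nu r^0)+\hat x^Ts\le x^Ts+\hat x^T(\hat s+\nu r^0).$$
This proves boundedness. Next,
$$x^Ts=(x^T\bar s+s^T\bar x)+(x-\bar x)^TM(x-\bar x)+\nu(x-\bar x)^Tr^0,\tag{4}$$
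so $x^T\bar s+s^T\bar x=O(\mu)$. Finally, the error bound of Mangasarian and Shiau [11] says that $x\ge0$ is within $O(\varrho+\sqrt\varrho)$ of a solution, where
$$\varrho=\|(-Mx-q)_+\|+\big(x^T(Mx+q)\big)_+ .$$
Here $\varrho=O(\mu)$. ∎

For the rest of this section, put $N=n+1$. A *system* is the graph of an affine map $x\mapsto s$ with a positive semidefinite matrix of order at most $N$, containing a positive point. It is *strict* if the matrix is positive definite. We write $z=(x,s)$, denote its coordinates by $z_j$, and set
$$G(z)=x^Ts,\qquad\langle z,z'\rangle=x^Ts'+s^Tx'.$$
On a system, $G$ is convex and
$$\langle z,z'\rangle\le G(z)+G(z').\tag{5}$$

For each $w>0$, a system has a unique nonnegative point with $xs=w$, and this point is continuous in $w$ [8]. For a positive definite matrix this holds for all $w\ge0$, with no feasibility assumption [9]. The point with $w=\mu e$ is the *center* $z(\mu)$. Since $\langle y,z(\mu)\rangle=\mu\sum_jy_j/z_j(\mu)$, every point $y$ of the system satisfies
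$$\sum_j\frac{y_j}{z_j(\mu)}\le N+\frac{G(y)}\mu.\tag{6}$$
In particular, $z(\mu')\le2Nz(\mu)$ for $\mu'\le\mu$.

We often use the following *reciprocity*. If two positive pairs have the same product and the first is at most $K$ times the second, then the second is at most $K$ times the first. A positive function is *$K$-flat* on an interval if any two of its values differ by a factor of at most $K$. Put $K_0=20N^3$.

**Lemma 4.** *For a system and an interval $[a,b]\subset(0,\infty)$, there is $a'\in[a,b]$ such that some coordinate of $z(\mu)$ is $K_0$-flat on $[a,a']$, and $z(\mu)$ is within a factor $5N$ of $\sqrt{\mu/b}\,z(b)$ on $[a',b]$.*

*Proof.* Let $j$ maximize $z_j(a)/z_j(b)$. The maximum is at least $\sqrt{a/b}$. Let $t_1$ be the smaller of this maximum and $1$, and put $a'=t_1^2b$.

For $t_1\le t\le1$, the point $y=tz(b)+(1-t)z(a)$ satisfies $tz(b)\le y\le2tz(b)$. Hence $G(y)\le4Nt^2b$, and (6) gives $tz(b)\le5Nz(t^2b)$. Reciprocity proves the claim on $[a',b]$.

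For $\mu\in[a,a']$ we obtain
$$\frac{z_j(a)}{2N}\le z_j(\mu)\le2Nz_j(a')\le10N^2t_1z_j(b)\le10N^2z_j(a).\qquad∎$$

Imposing $x_i=0$ in a strict system and forgetting pair $i$ gives a strict system whose matrix is a principal submatrix. By symmetry, imposing $s_i=0$ also gives a strict system. We call these the two *minors* at $i$. Each point of a minor comes from a unique point of the original system, and we identify the two.

**Lemma 5.** *There is $R=N^{O(1)}$, $R\ge K_0$, with the following property. Suppose that, in a strict system of order at least two, a coordinate of pair $i$ is $K_0$-flat on $[a,b]$. Then $[a,b]$ splits into at most two intervals. On each of them, one of the minors at $i$ has center $\hat z(\mu)$ within a factor $R$ of $z(\mu)$ outside pair $i$. Moreover, every difference $u$ of two points of this minor satisfies*
$$\max_j\frac{|u_j|}{z_j(\mu)}\le R\max_{j\text{ outside pair }i}\frac{|u_j|}{\hat z_j(\mu)}.$$

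*Proof.* By symmetry, let $s_i$ be the flat coordinate, and let $\underline s$ be its minimum. Let $z'(\mu)$ and $z''(\mu)$ be the centers of the minors $x_i=0$ and $s_i=0$, respectively. For either of them, the sum in (6) is at most $2N$, and only one of its terms can be negative.

Let $\bar\mu$ be the least $\mu\in[a,b]$ with $s_i'(\mu)\le-\underline s$. Below $\bar\mu$, or everywhere if $\bar\mu$ does not exist, take $\hat z=z'$. The exceptional term is then at least $-1$.

For $\mu\ge\bar\mu$ take $\hat z=z''$. Applying (5) to $z'(\bar\mu)$ and $z''(\mu)$ gives $s_i'(\bar\mu)x_i''(\mu)\le2N\mu$. Therefore
$$x_i''(\mu)\ge-2N\mu/\underline s\ge-2NK_0\,x_i(\mu).$$
In both cases $|\hat z|\le K_1z$ with $K_1=2N(K_0+1)$, and this extends to the endpoints by continuity. Reciprocity gives $\hat z\ge z/K_1$ outside pair $i$.

Now let $D=\max|u_j|/z_j$, taken outside pair $i$. Then
$$\langle u,u\rangle\le2N\mu D^2,\qquad\langle z-\hat z,z-\hat z\rangle\le8N\mu K_1^2 .$$
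The form $\langle\cdot,\cdot\rangle$ is positive definite on the directions of the system. By the Cauchy–Schwarz inequality, $|\langle u,z-\hat z\rangle|\le4N\mu K_1D$.

The pairs other than $i$ contribute at most $4N\mu K_1D$ in absolute value to this product. Pair $i$ contributes $\mu u_j/z_j$, where $j$ is its coordinate that was not set to zero. Thus $|u_j|/z_j\le8NK_1D$, and $R=8NK_1^2$ works. ∎

## 4. Analysis

### 4.1. Effect of the degenerate indices

**Theorem 6.** *Let (P) have $d$ degenerate indices, and let $c_d>0$. Then $\liminf_{\epsilon\to0}T/L>0$. If the solution is unique, then $\liminf_{\epsilon\to0}T/L\ge c_d$.*

*Proof.* Let $J$ be the set of degenerate indices. By (3) and Lemma 2, the quantities $g_J$, $g_{J^c}$ and $x^Ts$ are all of exact order $\mu$ on $\mathcal N(\tau)$. Put $V=x^T\bar s+s^T\bar x$.

Suppose first that the solution is unique, and put $U=\sqrt{(x-\bar x)^TM(x-\bar x)}$. This function is convex. By Lemma 3 and (4),
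$$g_{J^c}-V=\sum_{i\notin J}(x_i-\bar x_i)(s_i-\bar s_i)=O(\mu^{3/2}),\qquad U^2=g_J+O(\mu^{3/2}).$$
Fix $h>1/c_d$. By Lemma 2, there is $g>0$ such that all points of $\mathcal N(\tau)$ with $x^Ts\le g$ satisfy $\lambda_1U\le\sqrt V\le\lambda_2U$, for constants with $\lambda_2/\lambda_1\le\cosh(h/4)$. On this set $U^2$ is of exact order $x^Ts$.

Consider a run after the last point at which $x^Ts=g$. From there on, $\log U^2$ must fall by at least $L-O(1)$. By Lemma 1, each step changes it by at most $h$. Hence $\liminf T/L\ge1/h$, and we let $h$ decrease to $1/c_d$.

In general, take $U=\sum_{i\in J}(x_i+s_i)$. Lemma 3 gives $g_J\le U^2=O(\mu)$, $g_{J^c}=O(V)$ and $V=O(\mu)$. Thus $U^2$ and $V$ are of exact order $\mu$, and the same argument applies with some finite $h$. ∎

### 4.2. An enlarged problem and its central path

For the upper bounds, we treat $\nu$ as an additional variable $x_0$, in the manner of the usual artificial problems [8]. For small $\delta\ge0$, put $r_\delta=r^0-\delta(x^0-x^*)$ and define $\mathcal A_\delta$ by
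$$s=s^*+(M+\delta I)(x-x^*)+x_0r_\delta,\qquad s_0=4n\mu^0+\delta x_0-r_\delta^T(x-x^*).$$

This is a system with pairs $0,\dots,n$, and it is strict for $\delta>0$. It contains the point $z^0$ that extends $(x^0,s^0)$ by $x_0=1$ and $s_0=\kappa$, where $0<\kappa\le8n\mu^0$. It also contains the extension of $(x^*,s^*)$ by $x_0=0$ and $s_0=4n\mu^0$. By (5), its nonnegative points satisfy
$$4n\mu^0x_0\le G(z),\qquad\langle z,z^0\rangle\le G(z)+9n\mu^0.\tag{7}$$
In particular, $4n\mu^0/N\le s_0(\mu)\le(N+9n)\mu^0$ for $\mu\le\mu^0$. So $s_0$ is $K_0$-flat on $(0,\mu^0]$.

Define
$$E(z,\mu)=2\sum_{i=1}^n\sqrt{\frac{x_is_i}\mu}-\frac{G(z)}\mu,\qquad\mathcal D(\mu)=\{z\in\mathcal A_\delta:\ z\ge0,\ E(z,\mu)\ge m\}.$$
The function $E(\cdot,\mu)$ is concave, so $\mathcal D(\mu)$ is convex. On $\mathcal D(\mu)$ we have $\sigma\le\tau$, and $G$ obeys the bounds in (3). Hence $x_0\le\mu/\mu^0$ by (7).

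We say that $[a,b]$ is *crossed in $t$ steps* if a path of at most $t$ segments in $\bigcup_\mu\mathcal D(\mu)$ joins a point of $\mathcal D(b)$ to a point of $\mathcal D(a)$. By convexity, crossings of adjacent intervals can be joined with one more step. In all crossings constructed below, $\mu$ stays in a compact subset of $(0,\infty)$ that does not depend on $\delta$.

**Lemma 7.** *Let $I=[\frac14\mu^0\exp(-L),\mu^0]$. Suppose that $I$ has such a crossing in $t$ steps, either for $\delta=0$ or for all small $\delta>0$. Then $T\le t+\lceil\sqrt n/\tau\rceil+1$.*

*Proof.* Put $H=\lceil\sqrt n/\tau\rceil$. Starting from $z^0$, keep the products of pairs $1,\dots,n$ equal to $\mu^0$. Lower $\sqrt{x_0s_0}$ in $H$ equal decrements until $x_0s_0=\min\{\kappa,(n-m)\mu^0\}$. The last point lies in $\mathcal D(\mu^0)$.

At each of these points, $(x_i-x_i^0)(s_i-s_i^0)\le0$ for $i\ge1$. Monotonicity gives $(x_0-1)(s_0-\kappa)\ge0$. Together with $x_0s_0\le\kappa$, this yields $x_0\le1$.

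On a segment between consecutive points, use $\mu=\mu^0$. Each $\sqrt{x_is_i}$ is concave and $G$ is convex. Hence $v_i\ge1$ for $i\ge1$, and
$$2\sigma^2\le\sum_{i=1}^n(v_i^2-1)=\frac{G-x_0s_0}{\mu^0}-n\le\frac{\kappa}{4H^2\mu^0}\le2\tau^2 .$$

Now append the crossing and drop pair $0$. At the end, $x^Ts\le\epsilon$ and $x_0\|r^0\|\le\epsilon$. For $\delta=0$ this gives the required run.

For $\delta>0$, the paths are uniformly bounded by (7), and $s-Mx-q=x_0r^0+O(\delta)$. Let $\delta\to0$ along a sequence for which the vertices converge. Since $\mu$ and $x_0$ stay in compact sets, the limit path lies in $\mathcal N(\tau)$. ∎

**Lemma 8.** *Let $\delta>0$, $1\le k\le n$ and $K=R^{2k+1}$. Then $I$ splits into at most $2^{k+2}$ intervals. Each interval $[a,b]$ has a set $Q$ of pairs, containing pair $0$, such that every pair in $Q$ has a $K$-flat coordinate of $z(\mu)$. Moreover, one of the following holds.*

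*(I) $|Q|=k+1$.*

*(II) $|Q|\le k$, and there are points $\hat z(\mu)\in\mathcal A_\delta$ whose products equal $\mu$ on the set $J$ of remaining pairs. On $J$, the point $\hat z(\mu)$ is within a factor $K$ of both $z(\mu)$ and $\sqrt{\mu/b}\,\hat z(b)$. The vector $u=\hat z(b)-\hat z(a)$ satisfies*
$$\max_j\frac{|u_j|}{z_j(\mu)}\le K\max_{j\text{ in }J}\frac{|u_j|}{\hat z_j(\mu)},\qquad a\le\mu\le b.\tag{8}$$

*Proof.* First eliminate pair $0$ by Lemma 5. Suppose that $p\le k$ pairs have been eliminated on some interval. Composing the estimates of Lemma 5 shows that the resulting minor satisfies both of them, relative to $\mathcal A_\delta$, with the factor $R^p$.

Apply Lemma 4 to this minor. The upper subinterval is of type (II). On the lower one, a new pair has a $K_0$-flat coordinate in the minor. This coordinate is $K_0R^{2p}$-flat, and hence $K$-flat, in $\mathcal A_\delta$. If $p=k$, the lower subinterval is of type (I). Otherwise, eliminate the new pair by Lemma 5 and continue.

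At most $2^p$ intervals occur at level $p$. The total is therefore at most $\sum_{p=1}^k2^p+2^k<2^{k+2}$. ∎

### 4.3. Upper bounds for crossing an interval

Let $J\subset\{1,\dots,n\}$. We call an interval *$(K,J)$-regular* if every function $x_i(\mu)/\mu^{\pi_i}$, $0\le i\le n$, is $K$-flat on it, where $\pi_i=\frac12$ for $i\in J$ and $\pi_i\in\{0,1\}$ otherwise.

**Lemma 9.** *Let $\delta\ge0$ and $c>c_{|J|}$. A $(K,J)$-regular interval $[a,b]$ can be crossed in $c\log(b/a)+C$ steps, where $C$ depends only on $n,\tau,c$ and $K$.*

*Proof.* Put $\omega=\exp(-1/(2c))$. For $w>0$, let $y(\mu)$ be the positive point with products $\mu w$. Let $\varrho_i$ be the ratio of the $x_i$-coordinates of $y(\omega^2\mu)$ and $y(\mu)$. On the chord between these two points, the products are
$$\mu w_i\big(t+(1-t)\varrho_i\big)\big(t+(1-t)\omega^2/\varrho_i\big),\qquad0\le t\le1.\tag{9}$$

Consider first the ideal values $\varrho_i=\omega^{2\pi_i}$. Then (9) equals $\mu w_i(t+(1-t)\omega)^2$ on $J$, and $\mu w_i(t+(1-t)\omega^2)$ elsewhere. Take $w_1,\dots,w_n$ constant on $J$ and on its complement.

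If $0<|J|<n$, Lemma 1 shows that $\lambda$ varies along the chord by the factor $\cosh(1/(4c))<\lambda_+/\lambda_-$. By Lemma 2(c), the two constants can be chosen so that each point of the chord has $\sigma<\tau$ for some value of the barrier parameter. If $|J|\in\{0,n\}$, this is immediate.

By compactness of $[0,1]$, there are $w_0>0$ and $\zeta>0$ such that each point of (9) has $E>m$ for some value of the parameter, provided that
$$|\log\varrho_i-2\pi_i\log\omega|\le\zeta\quad\text{for all }i.\tag{10}$$
Rescale $w$ so that $E(y(\mu),\mu)>m$. Then there is $\xi>0$ such that $y(\mu')\in\mathcal D(\mu)$ whenever $(1-\xi)\mu\le\mu'\le\mu$. The choices of $w,\zeta,\xi$ depend only on $n,\tau,c$ and $J$.

Let $f_i(\mu)$ be the $x_i$-coordinate of $y(\mu)$ divided by $\mu^{\pi_i}$. By (6) and reciprocity, $y(\mu)$ is within a constant factor of $z(\mu)$. So the oscillation of $\log f_i$ on $[a,b]$ is bounded in terms of $n$, $w$ and $K$.

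The superlevel sets of $f_i$ belong to one semialgebraic family, whose parameters are the level, $w$ and the data of the system. The members of such a family have a uniformly bounded number of components [4]. Integrating the number of level crossings shows that the total variation of $\log f_i$ is at most its oscillation times a constant depending only on $n$.

Finally, cut $[a,b]$ at the points $\omega^{2l}b$. There are at most $c\log(b/a)$ full cells and one partial cell. By the variation bound, (10) fails on only a bounded number of cells. A full cell satisfying (10) needs one chord. Every other cell needs $O(1+1/(c\xi))$ chords between points $y(\mu)$. ∎

In the next two lemmas, $\delta>0$, $k=\lfloor m\rfloor+1$ and $\eta=k-m\in(0,1]$. The implied constants are absolute.

**Lemma 10.** *If $k$ of the pairs $1,\dots,n$ have a $K'$-flat coordinate on $[a,b]$, then $[a,b]$ can be crossed in $O(k\eta^{-1}\log(NK'))$ steps. The hypothesis always holds with $K'=2Nb/a$.*

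*Proof.* Let $S$ be the set of these pairs, and denote their flat coordinates by $s_i$. Let $y(\mu)$ be the nonnegative point with products $\mu$ on $S$ and $0$ elsewhere. On $S$ it is within a factor $2N$ of $z(\mu)$. Let $f(\mu)$ be the mean over $S$ of $\log s_i$ at $y(\mu)$. Then $f$ is continuous, and its oscillation is at most $\log(4N^2K')$.

Suppose that $|f(\mu)-f(\mu')|\le\eta/k$. Consider the point $ty(\mu)+(1-t)y(\mu')$ with the parameter $\mu_t=t\mu+(1-t)\mu'$. The geometric means of $x_S$ and of $s_S$ are concave. So the geometric mean of the products on $S$ is at least $\mu_t\exp(-\eta/k)$. Also $G\le k\mu_t$ by convexity. Therefore
$$E\ge2k\exp(-\eta/(2k))-k\ge m .$$

Start at $\mu_0=b$, and let $\mu_{l+1}$ be the least $\mu\in[a,\mu_l]$ with $|f(\mu)-f(\mu_l)|\le\eta/k$. Until $a$ is reached, the values $f(\mu_0),f(\mu_2),f(\mu_4),\dots$ are pairwise more than $\eta/k$ apart. This gives the bound. The last assertion follows from (6) and reciprocity. ∎

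The next lemma handles a long interval on which many pairs behave like degenerate ones. It makes the other products negligible, which is possible because $\phi(0)$ is finite.

**Lemma 11.** *An interval of type (II) with $|J|\ge k$ can be crossed in $O(k\eta^{-1}\log(NK/\eta))$ steps.*

*Proof.* Put $\omega=\sqrt{a/b}$, $\zeta=\eta/(9N)$ and $\Lambda=K^4/\zeta$. If $\omega>\Lambda^{-2}$, use Lemma 10. Otherwise, use Lemma 10 on $[a,\Lambda^2a]$ and on $[b/\Lambda^2,b]$. We cross the remaining part with the single segment
$$y(t)=(1-t\gamma)z(a)+t\gamma z(b)+tu,\qquad\gamma=K^3\omega,\qquad\Lambda\omega\le t\le1/\Lambda,$$
using the parameter $\mu=t^2b$.

On $J$ we have $0\le u\le\hat z(b)\le K\hat z(a)/\omega$. Applying (8) at $b$ and at $a$ gives, in all coordinates,
$$|u|\le Kz(b),\qquad|u|\le K^2z(a)/\omega.\tag{11}$$

For a coordinate $j$ in $J$,
$$|y_j(t)-t\hat z_j(b)|\le z_j(a)+\gamma z_j(b)+\hat z_j(a)\le3K^4\omega\,\hat z_j(b)\le3\zeta t\,\hat z_j(b).$$
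So these coordinates are positive, and $|v_i-1|\le3\zeta$ for $i\in J$.

Now let $i\in Q$, and say that $s_i$ is its flat coordinate. Then $x_i(a)\le K\omega^2x_i(b)$. By (11), the $x_i$-component of $u$ is at most $\gamma x_i(b)$ in absolute value. So the $x_i$-component of $y(t)$ lies in $[0,3t\gamma x_i(b)]$.

The $s_i$-component of $u$ is at most $Ks_i(b)\le K^2s_i(a)$ in absolute value, and $t(\gamma+K^2)\le1$. So the $s_i$-component of $y(t)$ lies in $[0,3Ks_i(b)]$. Hence $v_i^2\le9K^4\omega/t\le9\zeta$.

Altogether $y(t)\ge0$, and
$$E(y(t),t^2b)\ge|J|(1-9\zeta^2)-9\zeta|Q|\ge|J|-\eta\ge m.\qquad∎$$

### 4.4. Complexity analysis

We first determine the rate for a fixed problem.

**Theorem 12.** *Let (P) satisfy the assumptions of Section 2 and have $d$ degenerate indices. Then $\limsup_{\epsilon\to0}T/L\le c_d$, and $T=o(L)$ if and only if $2\tau^2\ge\min\{d,n-d\}$. If the solution is unique, then*
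$$\lim_{\epsilon\to0}\frac TL=c_d .$$

*Proof.* Take $\delta=0$, and let $J$ be the set of degenerate indices. By (7), Lemma 3 applies to the centers $z(\mu)$. Their coordinates in $J$ are $O(\sqrt\mu)$, their vanishing coordinates are $O(\mu)$, and the others are $O(1)$. All products equal $\mu$, so these orders are exact.

Since $s_0$ is flat, $(0,\mu^0]$ is $(K,J)$-regular for some $K$ that depends on (P). Lemmas 7 and 9 give the upper bound, and Theorem 6 gives the rest. ∎

The next theorem, like (1), is uniform in the data.

**Theorem 13.** *Let $n\ge2$ and $0<2\tau^2<n$, and consider all problems that satisfy the assumptions of Section 2.*

*(a) For every $c>c_{\lfloor n/2\rfloor}$ there is $C=C(n,\tau,c)$ such that $T\le cL+C$ for all problems and all $L\ge0$. No such bound holds for $c<c_{\lfloor n/2\rfloor}$.*

*(b) If $2\tau^2>\lfloor n/2\rfloor$, then for all problems and all $\epsilon$,*
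$$T=O\big(2^kk^2\eta^{-1}\log(n/\eta)\big),\qquad k=\lfloor m\rfloor+1,\quad\eta=k-m .$$
*If $2\tau^2<\lfloor n/2\rfloor$, there is no bound independent of $\epsilon$.*

*Proof.* For (a), apply Lemma 8 with $k=n$. Each resulting interval is $(K^4,J)$-regular for some $J$, and $K$ depends only on $n$. By (2), $c_{|J|}\le c_{\lfloor n/2\rfloor}$. Summing the bounds of Lemma 9 and applying Lemma 7 gives $T\le cL+C$.

For (b), we have $m<\lceil n/2\rceil$, so $k\le\lceil n/2\rceil$. Apply Lemma 8 with this $k$. Lemma 10 covers the intervals of type (I). An interval of type (II) has $|J|\ge n+1-k\ge k$, so Lemma 11 covers it. Since $\log K=O(k\log n)$ and $\lceil\sqrt n/\tau\rceil\le3$, Lemma 7 gives the bound.

For both negative statements, take $d=\lfloor n/2\rfloor$, $M=\mathrm{diag}(I_d,0)$, $q=(0,e)$ and $\rho_p=\rho_d=1$. This problem is strictly feasible, and it has a unique solution with $d$ degenerate indices. So Theorem 12 applies. ∎

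It remains to show that the exponential factor in part (b) is necessary.

**Theorem 14.** *If $m$ is an integer with $1\le m<n$, there is a problem satisfying the assumptions of Section 2 for which $T\ge2^{m-1}$ whenever $\epsilon\le1$.*

*Proof.* The case $m=1$ is trivial. Let $p=m-1\ge1$ and $\Gamma=4000n^{10}$. Put $q_j=\Gamma^{2^{p-j+1}}$ for $j\le p$, and $q_j=1$ for $j>p$. Define
$$M_{ij}=\begin{cases}\mathrm{sign}(i-j)\,q_{\max\{i,j\}},&\min\{i,j\}\le p,\\0,&\text{otherwise.}\end{cases}$$
This matrix is skew-symmetric. Every small $x>0$ is strictly feasible, and $(0,q)$ is a solution. We may take $\rho_p=q_1$ and $\rho_d=nq_1^2$.

With $u_j=1+\sum_{i\le j}x_i$ and $y_j=\sum_{i>j}q_ix_i$, the equations $s=Mx+q$ read
$$s_j=q_ju_{j-1}-y_j\quad(j\le p),\qquad s_j=u_p\quad(j>p).$$

For $\ell\in\{0,\dots,2^p\}$, put $\ell_0=\ell$ and $\ell_j=\min\{\ell_{j-1},2^{p-j+1}-\ell_{j-1}\}$. Then $0\le\ell_j\le2^{p-j}$, and $\ell_p\in\{0,1\}$ is the parity of $\ell$. Define $\hat x\ge0$ by $u_j=\Gamma^{\ell-\ell_j}$ for $j\le p$, and by $\hat x_j=\Gamma^{\ell+\ell_p}/(n-p)$ for $j>p$.

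In both cases of the minimum, $q_j\hat x_j=\Gamma^{\ell+\ell_{j-1}}-\Gamma^{\ell+\ell_j}$. Hence $y_j=\Gamma^{\ell+\ell_j}$ for $0\le j\le p$. It follows that $\hat s=M\hat x+q\ge0$ and $\hat x^T\hat s=y_0=\Gamma^{2\ell}$. Also $\hat x\le\rho_pe$ and $\hat s\le\rho_de$.

Now let $(x,s)\in\mathcal N(\tau)$ have $x^Ts=g=\Gamma^{2\ell}$. The first $p$ indices contribute at most $m-1$ to $\sum_i(2v_i-v_i^2)$. So some $i>p$ has $v_i\ge1/(2n)$. This gives $\mu\le4n^2g\le\mu^0$, and by (3) it gives $x_is_i\ge g/(16n^3)$.

The point $(x-\nu x^0,\ s-\nu(s^0-q))$ satisfies the linear equations of (P). Comparing it with $(\hat x,\hat s)$ by monotonicity yields
$$x^T\hat s+s^T\hat x\le2g+3n\nu\mu^0\le14n^3g .$$

Let $X=\sum_{j>p}x_j$ and $Y=\frac1{n-p}\sum_{j>p}s_j$. The numbers $X\Gamma^{-\ell-\ell_p}$ and $Y\Gamma^{-\ell+\ell_p}$ are then at most $14n^3$, and their product is at least $1/(16n^4)$. So $X/Y$ is within a factor $3136n^{10}<\Gamma$ of $\Gamma^{2\ell_p}$.

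Thus the linear function $X-\Gamma Y$ is positive for odd $\ell$ and negative for even $\ell$. Every run passes through the gaps $\Gamma^{2\ell}$ for $\ell=2^p,\dots,0$, in this order. The function therefore changes sign at least $2^p$ times, which requires $2^p$ segments. ∎

## 5. Conclusion

For straight steps in the neighborhood defined by $\frac12(t-1)^2$, the infimum of the possible coefficients of $L$ is $c_{\lfloor n/2\rfloor}$. The obstruction is the simultaneous presence of degenerate and nondegenerate indices. Once the neighborhood is wide enough to ignore the smaller group, a bound independent of the data and the accuracy holds, and for integer $m$ it is tight up to a factor $O(m^2\log n)$.

Three questions remain open:

- We have not determined the exact positive rate of a problem with several solutions.
- At $2\tau^2=\lfloor n/2\rfloor$ we prove that $T=o(L)$ uniformly, but not that $T$ is bounded.
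- Our paths are built from exact centers and a known solution. Whether a comparable number of Newton systems suffices to find such steps is not settled here.
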